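\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\err}[2]{\mathcal{R}\big(#1,\,#2\big)}

\begin{document}
\title{Diffusion Limit of the Near-Optimal Decentralized Momentum Method\\
for Nonconvex-PL Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the Polyak--{\L}ojasiewicz (PL) condition, the inner problem of a minimax problem can have a whole manifold of best responses, and stationarity guarantees do not say which of them an algorithm returns. We study this question for the decentralized momentum method DM-GDA of Huang and Chen, run from a warm start with its near-optimal schedule $\eta=T^{-1/3}$, $\beta=cT^{-2/3}$. We take the gradient noise to be normal to the manifold, as label noise is. For such noise the known slow limits of SGD, heavy-ball momentum and Adam are deterministic flows. We prove that DM-GDA converges instead to a \emph{diffusion} on the manifold. The diffusion evolves on the horizon $T$ itself and does not depend on the network. The theorem holds for every $c>0$ if the manifold has a flat normal bundle, and for $c>\lambda^2L_f^2/(2m)$ in general, where $\lambda$ is the dual step size, $L_f$ the sample smoothness constant and $m$ the number of agents. On a curve of best responses we compute the diffusion coefficient exactly and find that curvature amplifies it exponentially. For a family of games we determine the full phase diagram: the limit selects the flattest best response, selects the sharpest, or chooses between them at random.
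\end{abstract}

\section{Introduction}
Consider $m$ agents on a network who solve the stochastic minimax problem
\begin{align}\label{eq:1}
\min_{x\in\R^d}\max_{y\in\R^p}\ f(x,y)\equiv\frac1m\sum_{i=1}^m\E\big[f^i(x,y;\xi^i)\big],
\end{align}
where $f$ may be nonconvex in $x$ and satisfies the PL condition in $y$. Write $F(x)=\max_yf(x,y)$ and $Y^*(x)=\arg\max_yf(x,y)$. Huang and Chen \cite{hc} proposed the DM-GDA method for Problem~\eqref{eq:1}. It combines gradient tracking with the STORM estimator \cite{storm}. To reach gradient complexity $O(\epsilon^{-3})$, a run of $T$ iterations uses a step size $\eta$ of order $T^{-1/3}$ and a momentum parameter $\beta$ of order $T^{-2/3}$.

A main reason to assume the PL condition in place of strong concavity is that it allows an overparameterized dual player. The set $Y^*(x)$ is then a manifold. Its points have the same value but can differ greatly in other respects, such as sharpness, and a bound on $\|\nabla F\|$ does not distinguish them. We therefore ask:
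\begin{center}
\emph{Which best response does DM-GDA select when it is run at its near-optimal schedule?}
\end{center}

\begin{table}[ht]
\centering
\caption{Slow motion along a manifold of solutions when the gradient noise is \textbf{normal} to the manifold. The time scale is the number of iterations needed to move a distance of order one.}
\label{tab:1}
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c|c}
\hline
\textbf{Algorithm}&\textbf{Reference}&\textbf{Problem}&\textbf{Time scale}&\textbf{Limit}\\ \hline
SGD&\cite{lwa}&Minimization&$\eta^{-2}$&Deterministic flow\\ \hline
Heavy-ball SGD&\cite{wang}&Minimization&$\eta^{-2}$&Deterministic flow\\ \hline
Local SGD&\cite{gu}&Federated minimization&$\eta^{-2}$&Deterministic flow\\ \hline
Adam&\cite{adam}&Minimization&$\eta^{-2}$&Deterministic flow\\ \hline
DM-GDA, $\beta=c\eta^2$&Theorem~\ref{th:1}&Decentralized minimax&$\eta^{-3}=T$&Diffusion\\ \hline
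\end{tabular}}
\end{table}

For minimization, the analogous question has been answered for several methods by deriving a slow stochastic differential equation on the solution manifold. The Brownian term in those equations comes from the tangential part of the gradient noise, so it vanishes when the noise is normal (Table~\ref{tab:1}). We show that the near-optimal schedule of DM-GDA behaves differently. Our main contributions are as follows.
\begin{itemize}
\item[(1)] We prove that, with $\beta=c\eta^2$, the iterates of every agent converge in law to a diffusion on the manifold of best responses, and we identify its coefficients (Theorem~\ref{th:1}). The randomness comes from the sample \emph{Hessians}. The only condition on $c$ is the mean-square stability of one linear equation, for which we give simple criteria (Lemma~\ref{lem:2}).
\item[(2)] We obtain both coefficients in closed form on affine manifolds. On curves we obtain the exact diffusion coefficient, which grows exponentially with the squared curvature in the noise directions (Corollary~\ref{cor:1}).
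\item[(3)] We solve the selection problem for a family of nonconvex-PL games with label noise (Theorem~\ref{th:2}). There are three phases, with exact boundaries. Nonconvexity in $x$ can make the sharpest best response the almost sure outcome.
\end{itemize}
To our knowledge, Theorem~\ref{th:1} is new even for STORM on a single machine. It describes the late phase of a run: we start near the manifold, with an accurate initial estimator.

\section{Related Works}
We first discuss slow dynamics in minimization, and then minimax and decentralized methods.

\subsection{Slow Dynamics in Minimization}
Blanc et al.\ \cite{blanc} and Damian et al.\ \cite{damian} showed that label noise drives SGD toward minimizers with a small Hessian trace. The work closest to ours is that of Li, Wang and Arora \cite{lwa}, who derived the limiting equation on the manifold from a theorem of Katzenberger \cite{katz}. Later papers treated heavy-ball momentum \cite{cowsik,wang}, Local SGD \cite{gu}, general noise injection \cite{shalova} and Adam \cite{adam,adam2}. Li, Tang and Zou \cite{ltz} studied variance reduction in a different setting, max-margin classification, where it restores the full-batch bias.

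These results do not cover the schedule $\beta=c\eta^2$. Under this schedule, the tangential velocity remains a random process of its own on an intermediate time scale and has to be homogenized. We do so with the classical method of correctors \cite{psv,pv}, together with moment Lyapunov functions for linear equations \cite{khas}. That multiplicative noise can stabilize a repelling point is also classical \cite{khas}, and it has been observed for SGD at saddles and local maxima of the loss \cite{ziyin,collapse}. In Section~\ref{sec:ex} this mechanism acts inside the solution set, where the loss is constant and the gradient noise has no tangential part.

\subsection{Minimax and Decentralized Optimization}
Nouiehed et al.\ \cite{nouiehed} analyzed multi-step gradient descent ascent for nonconvex-PL problems, and lower bounds for this class appear in \cite{panli,ha}. Xian et al.\ \cite{xian} combined STORM with gradient tracking in the strongly concave case, and Huang and Chen \cite{hc} considered the PL case. These papers concern stationarity. Continuous-time models of minimax methods are developed in \cite{compagnoni,feng}, and the regularizing effect of consensus errors in decentralized SGD is studied in \cite{zhu}. None of these describes the motion of a variance-reduced method along a set of best responses.

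\section{Preliminaries}
\subsection{Notations}
We write $z=(x,y)$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a sequence, $\Delta X_t=X_{t+1}-X_t$. The symbol $\E_t$ denotes expectation conditional on the samples drawn up to time $t$. Given fixed primal and dual step sizes $\gamma,\lambda>0$, let
\[
\Lambda=\mathrm{diag}(\gamma I_d,-\lambda I_p),\qquad V=\Lambda\nabla f,\qquad H=\nabla^2f,\qquad J=DV=\Lambda H .
\]
The letter $C$ denotes a positive constant that does not depend on $\eta$ and may change from line to line.

\subsection{Assumptions}
\begin{assumption}\label{ass:1}
The mixing matrix $W$ is symmetric and doubly stochastic, and $\nu=\|W-\mathbf 1\mathbf 1^T/m\|<1$.
\end{assumption}

\begin{assumption}\label{ass:2}
We have $f^i(z;\xi^i)=f^i(z)+\langle\xi^i,h^i(z)\rangle$ with $f^i,h^i\in C^\infty$. The random vectors $\xi^i$ are independent, bounded and centered, with identity covariance.
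\end{assumption}

This covers bounded label noise. It also covers sampling from any finite data set of smooth losses, by taking $\xi^i$ to be the centered and whitened indicator of the sampled index. We stack $\xi=(\xi^1,\dots,\xi^m)\in\R^K$ and $h=\frac1m(h^1,\dots,h^m)$, and write $h_1,\dots,h_K$ for the components of $h$.

\begin{assumption}\label{ass:3}
For every $x$ the set $Y^*(x)$ is nonempty, and $\|\nabla_yf(x,y)\|^2\ge2\mu(F(x)-f(x,y))$. The point $x^*$ satisfies $F(x)\ge F(x^*)+\|x-x^*\|^2/C$ for $x$ near $x^*$. On
\[
\cM=\{x^*\}\times Y^*(x^*)
\]
we have $\|\nabla^2_{xy}f\|\le L_f$. With $\kappa=L_f/\mu$, the step sizes satisfy $\gamma\kappa^2<\lambda$.
\end{assumption}

\begin{assumption}\label{ass:4}
The function $h$ is constant on $\cM$.
\end{assumption}

The step-size rule of \cite{hc} gives $\gamma\kappa^2\le\lambda/8$. Assumption~\ref{ass:4} makes the gradient noise normal to $\cM$. It holds whenever the sample losses depend on $y$ only through model outputs on which all best responses agree.

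\subsection{Useful Lemmas}
We use two known facts about a $C^\infty$ function that is $\mu$-PL \cite[Remark 2.10, Theorem 2.16, Corollary 2.17]{rb}. First, the distance from a point to the set of optimizers is at most the gradient norm at that point divided by $\mu$. Second, the optimizers form a smooth submanifold, on which the kernel of the Hessian is the tangent space and the other eigenvalues have modulus at least $\mu$. In particular, $\cM$ is a closed smooth submanifold. Let $\Pi=\Pi(\zeta)$ be the orthogonal projection onto its tangent space at $\zeta$, and let $\Pi^\perp=I-\Pi$.

\begin{lemma}\label{lem:1}
On $\cM$ we have $V=0$ and $J\Pi=\Pi J=0$. The eigenvalues of $J$ on the normal space have positive real parts.
\end{lemma}
\begin{proof}
Fix $\zeta=(x^*,y)\in\cM$. For small $x$ there is $y_x\in Y^*(x^*+x)$ with $\|y_x-y\|=O(\|x\|)$. Expanding $F(x^*+x)=f(x^*+x,y_x)$ to first order gives $\nabla_xf(\zeta)=0$. Thus $\nabla f=0$ on $\cM$, and $H\Pi=\Pi H=0$. Tangent vectors have no $x$-component, so $\Lambda$ commutes with $\Pi$. This proves the first claim.

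Let $Q=-\nabla^2_{yy}f$, $G=Q^+\nabla^2_{yx}f$ and $P=\nabla^2_{xx}f+G^TQG$, so that $\|G\|\le\kappa$. For a vector $(x,y')$ put $w=y'-Gx$. The quadratic form of $H$ is $x^TPx-w^TQw$. The second-order expansion therefore gives $F(x^*+x)-F(x^*)\le\frac12x^TPx+o(\|x\|^2)$, and so $P\succ0$. On the normal space the flow $\dot z=-Jz$ reads $\dot x=-\gamma(Px+G^TQw)$, $\dot w=-\lambda Qw-G\dot x$. Hence
\[
\frac{d}{ds}\,\frac{x^TPx+w^TQw}{2}=-\gamma\|Px\|^2+\gamma\|G^TQw\|^2-\lambda\|Qw\|^2,
\]
which is negative definite there because $\gamma\kappa^2<\lambda$.
\end{proof}

We write $J^{-1}$ for the inverse of $J$ on the normal space, extended by zero on the tangent space. Let $N$ be the matrix with columns $N_k$, where
\[
N_k=\Lambda\nabla h_k,\qquad A_k=-DN_k,\qquad S_k=\Pi A_k\Pi=\lambda\,\Pi\,\nabla^2h_k\,\Pi .
\]
For $\omega\in\R^K$ set $A(\omega)=\sum_k\omega_kA_k$ and $S(\omega)=\sum_k\omega_kS_k$. By Assumption~\ref{ass:4}, $\Pi N=0$ on $\cM$, and the symmetric matrix $S_k$ is $-\lambda$ times the shape operator of $\cM$ in the normal direction $\nabla h_k$.

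\section{DM-GDA near the Manifold of Best Responses}
Algorithm~\ref{alg:1} is DM-GDA with constant parameters, written with $\Lambda$ absorbed into the estimators. The iteration is that of \cite{hc}, with both momentum parameters equal to $\beta$. The initialization is different: \cite{hc} uses one sample and one gossip round, whereas we use $O(T)$ samples and $O(\log T)$ rounds. This does not change the order of the total cost.

\begin{algorithm}[ht]
\caption{DM-GDA \cite{hc} with a warm start}
\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta=T^{-1/3}$, $\beta=c\eta^2$, and a point $z_0$ within $O(\eta^{3/2})$ of a fixed $\zeta(0)\in\cM$.
\STATE \textbf{Initialize:} set $z^i_0=z_0$, let $u^i_0$ be the mean of $\lceil\eta^{-3}\rceil$ independent copies of $\Lambda\nabla f^i(z_0;\xi^i)$, and obtain $w_0$ from $u_0$ by $\lceil2\log(1/\eta)/(1-\nu)\rceil$ gossip rounds.
\FOR{$t=0,1,\dots$ and each agent $i$ in parallel}
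\STATE $z^i_{t+1}=z^i_t+\eta\big(\sum_jW_{ij}z^j_t-w^i_t-z^i_t\big)$;
\STATE $u^i_{t+1}=\Lambda\nabla f^i(z^i_{t+1};\xi^i_{t+1})+(1-\beta)\big(u^i_t-\Lambda\nabla f^i(z^i_t;\xi^i_{t+1})\big)$, with a fresh sample $\xi^i_{t+1}$;
\STATE $w^i_{t+1}=\sum_jW_{ij}\big(w^j_t+u^j_{t+1}-u^j_t\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We now change variables. Let $N^i=\Lambda(Dh^i)^T$ and $e^i_t=u^i_t-\Lambda\nabla f^i(z^i_t)$. Let $\bar z_t$ be the mean iterate, and let $\zeta_t$ be its nearest point on $\cM$. With $\omega_0=0$, define
\begin{align}
\omega_{t+1}&=(1-\beta)\omega_t+c\eta\,\xi_{t+1},
&q_t&=\frac{\eta^{-3/2}}m\sum_{i=1}^m\big(e^i_t-\eta N^i(z^i_t)\omega^i_t\big),\label{eq:var1}\\
\tilde u_t&=\eta^{-3/2}\big(V(\bar z_t)+\eta N(\bar z_t)\omega_t\big)+q_t,
&v_t&=\Pi^\perp(\zeta_t)\tilde u_t.\label{eq:var2}
\end{align}
Here $\omega$ is a moving average of the samples, $q$ is the part of the estimation error that $\omega$ does not account for, and $v$ is the rescaled normal part of the update direction. There are three time scales: $v$ changes over $\eta^{-1}$ iterations, $(\omega,q)$ over $\eta^{-2}$, and $\zeta$ over $\eta^{-3}$.

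For a fixed $\zeta\in\cM$ we define the following \emph{frozen system}. The vector $v$ is centered Gaussian with covariance $c^2X$, where
\[
X=\int_0^\infty e^{-sJ}NN^Te^{-sJ^T}ds .
\]
Independently of $v$, the pair $(\omega,q)$ solves the It\^o equations
\begin{align}\label{eq:frozen}
d\omega_s=-c\,\omega_s\,ds+c\,dB_s,\qquad
dq_s=-c\,q_s\,ds+A(dB_s-\omega_s\,ds)\,\Pi q_s+dZ_s .
\end{align}
Here $B$ is a standard Brownian motion in $\R^K$, and $Z$ is an independent Brownian motion with covariance $c^2\sum_kA_kXA_k^T$. Let $U_{s,s'}$ be the propagator of the $q$-equation with $Z$ removed, and put $U_s=U_{s,0}$. We write $\E^\omega$ for expectation when $\omega_0=\omega$.

\begin{assumption}\label{ass:5}
Locally uniformly in $\zeta\in\cM$, we have $\E^\omega\|\Pi U_s\|^2\le Ce^{C\|\omega\|-s/C}$ for all $\omega$ and all $s\ge0$.
\end{assumption}

\section{Convergence Analysis}
Assumptions~\ref{ass:1}--\ref{ass:4} hold from now on. The proofs for this section are in the Appendix. We begin with criteria for Assumption~\ref{ass:5}.

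\begin{lemma}\label{lem:2}
\begin{itemize}
\item[(a)] If the matrices $S_k$ commute at each point, Assumption~\ref{ass:5} holds for every $c>0$. This is the case when the normal bundle is flat, for example when $Y^*(x^*)$ is affine, a curve or a hypersurface.
\item[(b)] Assumption~\ref{ass:5} holds if $c>\frac12\|\sum_kS_k^2\|$ on $\cM$. In particular, it holds if $\|\nabla^2_{yy}f^i(\cdot\,;\xi^i)\|\le L_f$ on $\cM$ for all samples and $c>\lambda^2L_f^2/(2m)$.
\item[(c)] The decay required in Assumption~\ref{ass:5} can fail at a point where $c=\frac18\|\sum_kS_k^2\|$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:3}
Under Assumption~\ref{ass:5}, each compact subset of $\cM$ admits an exponent $\ell\in(2,3)$ such that every derivative $\partial^\alpha$ in $(\zeta,\omega)$, including that of order zero, satisfies
\[
\E^\omega\|\partial^\alpha U_s\|^\ell\le C_\alpha e^{C_\alpha\|\omega\|-s/C_\alpha}.
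\]
\end{lemma}

It follows that \eqref{eq:frozen} has a stationary solution, with $\omega_0\sim\mathcal N(0,\frac c2I)$ and $q_0=\int_{-\infty}^0U_{0,s}\,dZ_s\in L^\ell$. Let $\E_\zeta$ denote expectation under the resulting law of $(\omega,q,v)$. Write $\partial_k=\partial/\partial\omega_k$, and write $\partial_\zeta M[\cdot]$ for a directional derivative along $\cM$. Define
\begin{align*}
M&=\int_0^\infty\E^\omega[\Pi U_s]\,ds,
&\Gamma&=\sum_k(c\,\partial_kM-\omega_kM)A_k,
&\sigma_k&=c(\partial_kM)q+MA_k(\Pi q+v),\\
a&=J^{-1}N\omega,
&\phi&=\Pi\big(\tfrac12D^2V[a,a]+A(\omega)a\big).
\end{align*}
The coefficients of the limit are
\begin{align}\label{eq:coef}
b(\zeta)=\E_\zeta\big[\partial_\zeta M[\Pi q]\,q-\phi-\Gamma(\phi+c\,a)\big],
\qquad
\Sigma(\zeta)=\sum_k\E_\zeta\big[\sigma_k\sigma_k^T\big].
\end{align}

\begin{theorem}\label{th:1}
Under Assumptions~\ref{ass:1}--\ref{ass:5}, the functions $b$ and $\Sigma$ are smooth, and the It\^o equation
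\begin{align}\label{eq:sde}
d\zeta(\tau)=b(\zeta(\tau))\,d\tau+\Sigma(\zeta(\tau))^{1/2}\,d\mathsf B_\tau,
\end{align}
with $\mathsf B$ a standard Brownian motion in $\R^{d+p}$, has a unique solution in $\cM$ starting from $\zeta(0)$, up to its explosion time. Suppose that it does not explode, as is the case when $b$ and $\Sigma$ are bounded. Then, as $T\to\infty$,
\[
\big(z^1_{\lfloor\tau T\rfloor},\dots,z^m_{\lfloor\tau T\rfloor}\big)_{\tau\ge0}\ \Longrightarrow\ \big(\zeta(\tau),\dots,\zeta(\tau)\big)_{\tau\ge0}
\]
in law, uniformly on bounded intervals of $\tau$.
\end{theorem}

\begin{remark}
The coefficients depend only on $f$, $h$, $\gamma$, $\lambda$ and $c$. They do not depend on $W$, or on how $f$ is split into the $f^i$. The proof also shows that the iterates stay within $T^{-1/3+o(1)}$ of $\cM$. Thus the dual variable can travel a random distance of order one while the primal variable stays within $T^{-1/3+o(1)}$ of $x^*$.
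\end{remark}

\begin{remark}
Informally, the randomness arises as follows. A typical step has length $\eta^{5/2}$. The gradient difference in line 5 multiplies this step by a sample Hessian, and the resulting noise can have a tangential component. That component stays in the estimator for $1/\beta$ iterations and moves the iterate by about $(\eta/\beta)\eta^{5/2}\asymp\eta^{3/2}$. A total of $T=\eta^{-3}$ such centered displacements adds up to order one.
\end{remark}

\begin{corollary}\label{cor:1}
Let $\Sigma_0=\lambda^2\sum_k\Pi\,\nabla^2h_k\,X\,\nabla^2h_k\,\Pi$, which does not depend on $c$.
\begin{itemize}
\item[(a)] If $\cM$ is affine, then for every $c>0$,
\[
b=\frac{c\lambda}4\sum_k\Pi\,\nabla^3f\big[H^+\nabla h_k,\,H^+\nabla h_k\big],\qquad \Sigma=\Sigma_0 .
\]
\item[(b)] If $\cM$ is a curve, put $\theta=\sum_k\|S_k\|^2/(2c)$. Then for every $c>0$ we have $\Sigma=\Psi(\theta)\Sigma_0$, where
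\[
\Psi(\theta)=2\int_0^1\!\!\int_0^1u^{1+2\theta}w^{\theta}e^{\theta(3+w-2u-2uw)}\,du\,dw .
\]
Moreover $\Psi(0)=1$, and $\Psi(\theta)=(e/2)^{(2+o(1))\theta}$ as $\theta\to\infty$.
\end{itemize}
\end{corollary}

\section{An Exactly Solvable Family}\label{sec:ex}
We now determine the selected best response when the dual player has two parameters and one noisy output. Let $d=1$ and $p=2$. Let $r(y_1,y_2)$ be smooth, with $r(y_1,0)=0$ and with $\partial_2r$ bounded between two positive constants. With independent uniform signs $\xi^i$ and $\sigma>0$, take
\begin{align}\label{eq:game}
f^i(x,y;\xi^i)=\frac{a_0}2x^2+b_0\,x\,r(y)-\frac12r(y)^2+\sigma\xi^ir(y),\qquad a_0+b_0^2>0 .
\end{align}
Then $f=F(x)-\frac12(r(y)-b_0x)^2$ with $F(x)=\frac12(a_0+b_0^2)x^2$. The PL condition holds with $\mu=\inf(\partial_2r)^2$, and $\cM$ is the $y_1$-axis. We keep the condition $\gamma\kappa^2<\lambda$.

Put $g(s)=\partial_2r(s,0)$. The sharpness of the best response $(s,0)$, that is, the nonzero eigenvalue of $-\nabla^2_{yy}f$, is $g(s)^2$. Let $s_-<s_+$ be consecutive critical points of $g$ with $g''(s_-)>0>g''(s_+)$. On $[s_-,s_+]$ the flattest best response is at $s_-$ and the sharpest is at $s_+$. Define
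\[
\chi=\frac{a_0}{a_0+b_0^2}=\frac{\nabla^2_{xx}f}{\nabla^2F},\qquad
\vartheta=\frac{\lambda\sigma^2}{2m}\cdot\frac{\lambda g^2+\gamma a_0\chi}{\lambda g^2+\gamma a_0},\qquad
c_\pm=-\lambda\,(\vartheta gg'')(s_\pm).
\]
The quantity $\lambda g^2+\gamma a_0$ is $\mathrm{tr}\,J>0$, and $a_0\chi\ge0$. Hence $\vartheta>0$ and $c_-<0<c_+$.

\begin{theorem}\label{th:2}
For Problem~\eqref{eq:game} and any $c>0$, let $\zeta(0)=(0,s(0),0)$ with $s(0)\in(s_-,s_+)$. The $y_1$-coordinate of each agent at iteration $\lfloor\tau T\rfloor$ converges in law to the solution of
\begin{align}\label{eq:scalar}
ds=-\frac{c\chi\lambda\sigma^2}{2m}\,\frac{g'(s)}{g(s)}\,d\tau+\lambda\sigma\sqrt{\frac{\vartheta(s)}m}\;g'(s)\,d\mathsf B_\tau .
\end{align}
As $\tau\to\infty$, this solution behaves as follows.
\begin{itemize}
\item[(a)] If $c\chi\ge c_+$, it converges almost surely to the flattest point $s_-$.
\item[(b)] If $c\chi\le c_-$, it converges almost surely to the sharpest point $s_+$.
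\item[(c)] If $c_-<c\chi<c_+$, it converges to one of the two, and the probability of $s_+$ is
\[
\frac{\int_{s_-}^{s(0)}\varpi}{\int_{s_-}^{s_+}\varpi}\in(0,1),
\qquad\text{where}\quad
\varpi(s)=\exp\int_{s(0)}^s\frac{c\chi}{\lambda\vartheta gg'} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
We apply Corollary~\ref{cor:1}(a) with $K=m$ and $h_k=\sigma r/m$. In the normal coordinates $(x,y_2)$,
\[
H=\begin{pmatrix}a_0&b_0g\\ b_0g&-g^2\end{pmatrix},\qquad
J=\begin{pmatrix}\gamma a_0&\gamma b_0g\\-\lambda b_0g&\lambda g^2\end{pmatrix},\qquad
NN^T=\frac{\lambda^2\sigma^2g^2}m\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
The vector $(x,y_2)=H^{-1}\nabla h_k$ has $b_0x-gy_2=\sigma/m$ and $y_2=-\sigma\chi/(mg)$. The tangential component of $\nabla^3f$ evaluated twice on this vector is $2g'y_2(b_0x-gy_2)$, which gives the drift. Solving $JX+XJ^T=NN^T$ gives
\[
X_{22}=(NN^T)_{22}\,\frac{\det J+J_{11}^2}{2\,\mathrm{tr}J\,\det J}=\vartheta .
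\]
Hence $\Sigma_0=\lambda^2\sigma^2(g')^2\vartheta/m$. Both coefficients of \eqref{eq:scalar} are smooth and vanish at $s_\pm$. The solution therefore stays in $(s_-,s_+)$, and Theorem~\ref{th:1} applies.

The function $\varpi$ is the scale density of \eqref{eq:scalar}. Near $s_\pm$ it is comparable to $|s-s_\pm|^{-c\chi/c_\pm}$. So the scale function is finite at $s_+$ exactly when $c\chi<c_+$, and finite at $s_-$ exactly when $c\chi>c_-$. If it is finite at just one endpoint, the diffusion converges to that endpoint. If it is finite at both, the diffusion converges to one of them, with probabilities affine in the scale function \cite[Proposition 5.5.22]{ks}.
\end{proof}

\begin{remark}
Phase (b) requires $\nabla^2_{xx}f<0<\nabla^2F$, so it is specific to nonconvex minimax problems. Phase (c) occurs already for $b_0=0$, where the limit of SGD with label noise always approaches $s_-$ \cite{lwa}.

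No rule that chooses $c$ from the smoothness, PL and variance constants can exclude phase (c). To see this, take $b_0=0$ and $r(y)=y_2+\sin(jy_1)\psi(jy_2)/(2j^2)$, where $\psi$ is smooth and compactly supported, with $\psi(0)=0$, $\psi'(0)=1$ and $|\psi'|\le1$. Those three constants can be chosen independently of $j\ge1$, whereas $c_+\ge\lambda^2\sigma^2j/(4m)$.
\end{remark}

\section{Conclusion}
At its near-optimal schedule, DM-GDA moves along the manifold of best responses as a diffusion, even when the gradient noise is normal to that manifold. The momentum constant, the curvature of the manifold and the primal Hessian all affect the outcome, while the network does not. We have not determined what happens when Assumption~\ref{ass:5} fails, or where on the manifold a run from a cold start first arrives.

{\small
\begin{thebibliography}{99}
\bibitem{blanc} G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. COLT, 2020.
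\bibitem{collapse} F. Chen, D. Kunin, A. Yamamura and S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.
\bibitem{compagnoni} E. M. Compagnoni, A. Orvieto, H. Kersting, F. Proske and A. Lucchi. SDEs for minimax optimization. AISTATS, 2024.
\bibitem{cowsik} A. Cowsik, T. Can and P. Glorioso. Flatter, faster: scaling momentum for optimal speedup of SGD. arXiv:2210.16400.
\bibitem{storm} A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
\bibitem{damian} A. Damian, T. Ma and J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
\bibitem{ek} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{feng} Y. Feng, W. Ou and X. Wang. Understanding dynamics of Adam in zero-sum games: an ODE approach. arXiv:2605.19392.
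\bibitem{gu} X. Gu, K. Lyu, L. Huang and S. Arora. Why (and when) does Local SGD generalize better than SGD? ICLR, 2023.
\bibitem{ha} J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-P{\L} min-max games. arXiv:2610.07814.
\bibitem{hc} F. Huang and S. Chen. Near-optimal decentralized momentum method for nonconvex-PL minimax problems. arXiv preprint, April 2023.
\bibitem{ks} I. Karatzas and S. E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, 1991.
\bibitem{katz} G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.} 19, 1991.
\bibitem{khas} R. Khasminskii. \emph{Stochastic Stability of Differential Equations}. Springer, 2012.
\bibitem{ltz} J. Li, X. Tang and D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557.
\bibitem{adam} X. Li, H. Wen and K. Lyu. Adam reduces a unique form of sharpness: theoretical insights near the minimizer manifold. NeurIPS, 2025.
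\bibitem{lwa} Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
\bibitem{nouiehed} M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee and M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS, 2019.
\bibitem{panli} S. Pan and J. Li. Lower bounds for nonconvex-P{\L} minimax optimization. arXiv:2608.26799.
\bibitem{psv} G. Papanicolaou, D. Stroock and S. R. S. Varadhan. Martingale approach to some limit theorems. Duke Turbulence Conference, 1977.
\bibitem{pv} E. Pardoux and A. Yu. Veretennikov. On the Poisson equation and diffusion approximation I. \emph{Ann. Probab.} 29, 2001.
\bibitem{rb} Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.
\bibitem{shalova} A. Shalova, A. Schlichting and M. Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293.
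\bibitem{sv} D. Stroock and S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\bibitem{wang} R. Wang, S. Malladi, T. Wang, K. Lyu and Z. Li. The marginal value of momentum for small learning rate SGD. arXiv:2307.15196.
\bibitem{xian} W. Xian, F. Huang, Y. Zhang and H. Huang. A faster decentralized algorithm for nonconvex minimax problems. NeurIPS, 2021.
\bibitem{adam2} K. Zhang, H. Wen, X. Li and K. Lyu. Fine-grained analysis of Adam's implicit bias near the minimizer manifold. arXiv:2612.00236.
\bibitem{zhu} T. Zhu, F. He, K. Chen, M. Song and D. Tao. Decentralized SGD and average-direction SAM are asymptotically equivalent. ICML, 2023.
\bibitem{ziyin} L. Ziyin, B. Li, J. B. Simon and M. Ueda. SGD can converge to local maxima. ICLR, 2022.
\end{thebibliography}}

\appendix
\section{Appendix}
We first analyze the frozen system. We then compare the algorithm with it, and finally evaluate the coefficients.

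\subsection{Analysis of the Frozen System}
Let $\cL=\frac{c^2}2\sum_k\partial_k^2-c\sum_k\omega_k\partial_k$. The generator of \eqref{eq:frozen} without $Z$ is
\[
\cA_0G=\cL G-\partial_qG[cq+A(\omega)\Pi q]+\sum_k\Big(c\,\partial_k\partial_qG[A_k\Pi q]+\tfrac12\partial_q^2G[A_k\Pi q,A_k\Pi q]\Big).
\]
The full generator is $\cA G=\cA_0G+\frac{c^2}2\sum_k\mathrm{tr}(A_kXA_k^T\partial_q^2G)$.

We need one crude estimate that does not use Assumption~\ref{ass:5}. The functional $I_s=\int_0^s\|\omega_{s'}\|\,ds'$ has mean at most $C(\|\omega\|+s)$, and it is $\sqrt s$-Lipschitz in $B$ for the Cameron--Martin norm. Gaussian concentration gives $\E^\omega e^{jI_s}\le e^{C_j(\|\omega\|+s)}$ for every $j$.

The matrix $U_s$, together with its derivatives in $(\zeta,\omega)$ up to any fixed order, solves a linear system with bounded diffusion coefficients and with drift coefficients bounded by $C(1+\|\omega_s\|)$. The same holds for $U_s^{-1}$. By It\^o's formula, the $2j$-th power of the norm of such a solution, multiplied by $e^{-C_j(s+I_s)}$, is a supermartingale. The Cauchy--Schwarz inequality then gives
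\begin{align}\label{eq:crude}
\E^\omega\|\partial^\alpha U_s\|^j+\E^\omega\|U_s^{-1}\|^j\le C_{j,\alpha}\,e^{C_{j,\alpha}(\|\omega\|+s)}\qquad\text{for all }j,\alpha.
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:2}]
The matrix $\Pi U_s$ solves the closed equation $d(\Pi U)=-c\,\Pi U\,ds+c^{-1}S(d\omega)\Pi U$.

(a) When the $S_k$ commute, the solution is
\begin{align}\label{eq:comm}
\Pi U_s=\exp\Big(c^{-1}S(\omega_s-\omega_0)-\big(c+\tfrac12\textstyle\sum_kS_k^2\big)s\Big)\Pi .
\end{align}
Its norm is at most $e^{C\|\omega_s-\omega_0\|-cs}$, and the claim follows.

(b) The function $G_s(\omega)=\E^\omega[U_s^T\Pi U_s]$ satisfies the backward equation
\[
\partial_sG=\cL G-2cG+\sum_k(c\,\partial_k-\omega_k)(S_kG+GS_k)+\sum_kS_kGS_k .
\]
We work in $L^2(\mathcal N(0,\frac c2I))$ with the Frobenius inner product. The integrations by parts are justified by \eqref{eq:crude}. The operator $\cL$ is nonpositive. The operator $c\,\partial_k-\omega_k$ is skew-adjoint, and it commutes with the self-adjoint map $G\mapsto S_kG+GS_k$, so the third term does not change $\|G_s\|_{L^2}$. Finally,
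\[
\sum_k\mathrm{tr}(GS_kGS_k)\le\sum_k\|S_kG\|_F^2\le\Big\|\sum_kS_k^2\Big\|\,\|G\|_F^2 .
\]
Hence $\|G_s\|_{L^2}\le Ce^{-s/C}$.

To obtain a pointwise bound, put $s_0=1+c^{-1}\log(1+\|\omega\|)$. The Gaussian vector $\omega_{s_0}$ has mean of norm at most one, and its coordinate variance lies in $[1/C,c/2]$. Its density with respect to $\mathcal N(0,\frac c2I)$ is therefore bounded in $L^3$. For $s\ge s_0$, the Markov property and two applications of H\"older's inequality give
\[
\E^\omega\|\Pi U_s\|^2\le C\big(\E^\omega\|U_{s_0}\|^8\big)^{1/4}\big(\E^\omega\|G_{s-s_0}(\omega_{s_0})\|^{4/3}\big)^{3/4}
\le Ce^{C\|\omega\|}\|G_{s-s_0}\|_{L^2}.
\]
For $s<s_0$ we use \eqref{eq:crude}. This proves Assumption~\ref{ass:5}.

For the last statement of (b), let $(0,y)$ be a unit tangent vector. By independence of the agents,
\[
\sum_k\|S_k(0,y)\|^2\le\frac{\lambda^2}{m^2}\sum_i\E\big\|\big(\nabla^2_{yy}f^i(\zeta;\xi^i)-\nabla^2_{yy}f^i(\zeta)\big)y\big\|^2\le\frac{\lambda^2L_f^2}m .
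\]

(c) Take $m=\lambda=1$ and $K>8$. Let $S_1,\dots,S_K$ be anticommuting symmetric involutions of some $\R^n$. For $y=(y',y'')\in\R^n\times\R^K$, set $h_k=y_k''+\frac12\langle y',S_ky'\rangle$ and $f=\frac12x^2-\frac12\|h\|^2$. At the origin, the matrices $\lambda\Pi\nabla^2h_k\Pi$ are the given $S_k$. They satisfy $\sum_kS_k^2=KI$ and $\|S(\omega)\|=\|\omega\|$. In particular, $\sum_k\langle e,S_ke\rangle^2\le1$ for every unit vector $e$.

Let $e_s$ be the direction of $\Pi U_se_0$, where $e_0$ is a unit tangent vector. The It\^o drift of $\log\|\Pi U_se_0\|$ is
\[
-c-\langle e_s,S(\omega_s)e_s\rangle+\frac K2-\sum_k\langle e_s,S_ke_s\rangle^2 .
\]
If $\omega_0=0$, its mean is at least $K/2-1-c-\sqrt{cK/2}$. For $c=K/8$ this equals $K/8-1>0$. By Jensen's inequality, the second moment grows exponentially.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:3}]
Interpolating between Assumption~\ref{ass:5} and \eqref{eq:crude} with $j=4$ gives the stated bound for $\Pi U_s$ with some exponent larger than $2$. Next,
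\[
\Pi^\perp U_s=e^{-cs}\Pi^\perp+\int_0^se^{-c(s-s')}\Pi^\perp A(dB_{s'}-\omega_{s'}ds')\,\Pi U_{s'} .
\]
The Burkholder--Davis--Gundy and H\"older inequalities give the bound for $U_s$ with any smaller exponent above $2$. Decreasing the exponent once more, we obtain $\ell\in(2,3)$ such that
\begin{align}\label{eq:weighted}
\E^\omega\big[\|U_s\|^\ell e^{j\|\omega_s\|}\big]\le C_je^{C_j\|\omega\|-s/C}\qquad\text{for every }j .
\end{align}

Now write $U_s$ as a product of propagators over intervals of length at most one. By Leibniz's rule, $\partial^\alpha U_s$ is a sum of at most $(1+s)^{|\alpha|}$ products. Each product has at most $|\alpha|$ differentiated factors, separated by undifferentiated propagators whose total length is at least $s-|\alpha|$. We take conditional expectations from the last factor back to the first. For the undifferentiated propagators we use \eqref{eq:weighted}, and for the other factors we use \eqref{eq:crude} and H\"older's inequality. Each step leaves a weight of the form $e^{C\|\omega_{s'}\|}$, which the next step absorbs. So each product has $\ell$-th moment at most $Ce^{C\|\omega\|-s/C}$, and summing proves the lemma.
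\end{proof}

Call a function of $(\zeta,\omega)$ \emph{tame} if it is smooth and each derivative, including that of order zero, is bounded by $Ce^{C\|\omega\|}$ locally uniformly in $\zeta$. Let $\mathcal P$ be the class of polynomials of degree at most two in $(q,v)$ with tame coefficients. For $G\in\mathcal P$, put $\bar G(\zeta)=\E_\zeta G$.

\begin{lemma}\label{lem:A1}
Under Assumption~\ref{ass:5}, the following statements hold.
\begin{itemize}
\item[(a)] $M$ is tame, and $\cL M-cM+\Gamma\Pi=-\Pi$.
\item[(b)] If $G\in\mathcal P$ does not depend on $v$, then $\bar G$ is smooth, and $\cA G'=\bar G-G$ for some $G'\in\mathcal P$ that does not depend on $v$.
\item[(c)] On the compact set of Lemma~\ref{lem:3}, the Lyapunov function
\[
\Omega(\zeta,\omega,q)=\int_0^\infty\E^\omega\|U_sq\|^\ell\,ds
\]
satisfies $\cA_0\Omega=-\|q\|^\ell$ and $\Omega\ge e^{-C\|\omega\|}\|q\|^\ell/C$. On $\|q\|\le2$, its local $C^{2,\ell-2}$ norm is at most $Ce^{C\|\omega\|}$.
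\end{itemize}
\end{lemma}
\begin{proof}
Let $G$ be a linear or quadratic form in $q$ with tame coefficients. By Lemma~\ref{lem:3} and H\"older's inequality, $\int_0^\infty\E^\omega G(\zeta,\omega_s,U_sq)\,ds$ is a form of the same kind. By the Markov property, its image under $\cA_0$ is $-G$. The choice $G=\Pi q$ gives (a).

For (b), apply this construction to the linear and quadratic parts of $G$. Since $\cA-\cA_0$ maps quadratic forms to tame functions, it remains to treat a tame function $G_0(\zeta,\omega)$. Its Gaussian mean $\bar G_0$ is smooth. Coupling $\omega_s$ with a stationary copy shows that $\int_0^\infty(\E^\omega G_0(\zeta,\omega_s)-\bar G_0)\,ds$ is tame, and its image under $\cL$ is $\bar G_0-G_0$. We obtain $G'$ with $\cA G'=\bar G_0-G$. Taking stationary expectations shows that $\bar G_0=\bar G$.

For (c), Lemma~\ref{lem:3} shows that $(\zeta,\omega,q)\mapsto(U_sq)_{s\ge0}$ is a smooth map into $L^\ell(ds\otimes\mathbb P)$, with derivatives bounded by $Ce^{C\|\omega\|}$ on $\|q\|\le2$. The $\ell$-th power of the norm of this space is of class $C^{2,\ell-2}$. The identity follows from the Markov property. The lower bound follows from Jensen's inequality and the bound \eqref{eq:crude} for $U_s^{-1}$ on $s\le1$.
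\end{proof}

\subsection{Convergence Analysis of DM-GDA}
Fix a horizon $\bar\tau$ and a radius $R>\|\zeta(0)\|+1$. Take $\ell$ from Lemma~\ref{lem:3} for the set $\cM\cap\{\|\zeta\|\le R+1\}$, and choose $\delta\in(0,\frac14)$ with $\ell(\frac12-\delta)>1$. Put $T_\eta=\lceil\bar\tau\eta^{-3}\rceil$ and $L_\eta=\log(1/\eta)$. Let $\hat z_t$ and $\hat w_t$ be the stacked deviations of the $z^i_t$ and the $w^i_t$ from their means.

The initialization gives $\hat z_0=0$ and $\|\hat w_0\|\le C\eta^2$. With probability tending to one it also gives $\|q_0\|,\|v_0\|\le L_\eta^{1/2}$ and $\|e^i_0\|\le\eta$. We condition on an initial batch with these properties. Let $t^*$ be the minimum of $T_\eta$ and the first time at which $\|\zeta_t\|\ge R$ or one of the following bounds fails:
\begin{equation}\label{eq:stop}
\begin{aligned}
\|\bar z_t-\zeta_t\|&\le\eta^{1/2},&\|\omega_t\|&\le L_\eta^{2/3},&\max_i\|e^i_t\|&\le\eta^{1/2},\\
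\|\hat z_t\|&\le\eta^{2+\delta}L_\eta,&\|v_t\|&\le L_\eta,&\|q_t\|&\le\eta^{-1/2+\delta}.
\end{aligned}
\end{equation}

All one-step estimates below are on the event $\{t<t^*\}$, for small $\eta$. We use the following conventions.
\begin{itemize}
\item $\tO(x)$ is a quantity bounded by $x$ times a deterministic factor $\eta^{-o(1)}$ that does not depend on $t$. Tame functions of $(\zeta_t,\omega_t)$ are $\tO(1)$.
\item $\err{x}{y}$ is a term of size $\tO(y)$ whose conditional mean under $\E_t$ is $\tO(x)$.
\item Variables without an index are taken at time $t$, except that $\xi=\xi_{t+1}$. Coefficients are evaluated at $(\zeta_t,\omega_t)$. We put $\varrho_t=1+\|q_t\|$.
\end{itemize}
Note that $z^i_{t+1}$, and hence $\zeta_{t+1}$, is determined at time $t$.

\begin{lemma}\label{lem:A2}
We have $\|\bar z-\zeta\|=\tO(\eta)$, $\|\Delta z^i\|\le C\eta^{2+\delta}$, $\|\hat w_{t+1}\|\le C\eta^2$ and $\|\Delta\hat z\|\le C\eta^3$. Moreover,
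\begin{align}
\Delta\zeta&=-\eta^{5/2}\Pi q-\eta^3\phi+\tO(\eta^{3+\delta}),\label{eq:dz}\\
\Delta q&=-c\eta^2q+\eta A(\xi-\eta\omega)\big(\Pi q+v+\eta^{1/2}\phi\big)+\eta^{-3/2}\Xi\,(\xi-\eta\omega)+\err{\eta^{5/2+\delta}}{\eta^{3/2+\delta}},\label{eq:dq}\\
\Delta v&=-\eta Jv+c\eta^{1/2}N(\xi-\eta\omega)+\err{\eta^{3/2+\delta}}{\eta^{1/2+\delta}},\label{eq:dv}
\end{align}
where $\Xi=\frac1m\big(DN^1(\zeta)[\Delta\hat z^1],\dots,DN^m(\zeta)[\Delta\hat z^m]\big)=O(\eta^3)$.
\end{lemma}
\begin{proof}
The vector $\rho=\bar z-\zeta$ is normal. By \eqref{eq:var2},
\begin{align}\label{eq:basic}
V(\zeta+\rho)+\eta N(\zeta+\rho)\omega=\eta^{3/2}(\tilde u-q).
\end{align}
The normal part of the right side is $O(\eta^{1+\delta})$. Since $J$ is invertible on the normal space and $\|\rho\|\le\eta^{1/2}$, we get first $\rho=\tO(\eta)$, and then $\rho=-\eta a+\tO(\eta^{1+\delta})$. Since $\Pi J=0$ and $\Pi N=0$, the tangential part of the left side of \eqref{eq:basic} is
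\[
\Pi\big(\tfrac12D^2V[\rho,\rho]-\eta A(\omega)\rho\big)+\tO(\eta^3)=\eta^2\phi+\tO(\eta^{2+\delta}).
\]
Thus $\tilde u=\Pi q+v+\eta^{1/2}\phi+\tO(\eta^{1/2+\delta})$.

Gradient tracking keeps the mean of the $w^i$ equal to the mean of the $u^i$, and that mean is $\eta^{3/2}\tilde u+O(\|\hat z\|)$. Therefore
\begin{align}\label{eq:dzbar}
\Delta\bar z=-\eta^{5/2}\big(\Pi q+v+\eta^{1/2}\phi\big)+\tO(\eta^{3+\delta}),\qquad\|\Delta\bar z\|\le2\eta^{2+\delta}.
\end{align}
The derivative of the nearest-point projection at $\bar z$ is $\Pi+\tO(\eta)$, so \eqref{eq:dz} follows.

Let $\tilde W=W-\mathbf 1\mathbf 1^T/m$. The algorithm gives
\begin{gather}
\Delta\hat z=-\eta(I-W)\hat z-\eta\hat w,\qquad \hat w_{t+1}=\tilde W(\hat w+\Delta u),\label{eq:cons}\\
\Delta u^i=\Delta\big(\Lambda\nabla f^i(z^i)\big)+\Delta e^i,\qquad
\Delta e^i=-\beta e^i+\big(\beta N^i(z^i)+\Delta N^i(z^i)\big)\xi^i.\label{eq:de}
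\end{gather}
Hence $\|\hat w_{t+1}\|\le(\nu+C\eta)\|\hat w_t\|+C\eta^2$. By induction $\|\hat w_{t+1}\|\le C\eta^2$, and the bounds on $\Delta\hat z$ and $\Delta z^i$ follow.

Combining \eqref{eq:var1} with \eqref{eq:de} gives the exact recursion
\[
q_{t+1}=(1-\beta)\Big(q+\frac{\eta^{-3/2}}m\sum_i\big(\Delta N^i(z^i)\big)(\xi^i-\eta\omega^i)\Big).
\]
Here $\Delta N^i(z^i)=DN^i(\zeta)[\Delta\bar z+\Delta\hat z^i]+\tO(\eta^{3+\delta})$, and the error is determined at time $t$. Substituting \eqref{eq:dzbar} proves \eqref{eq:dq}. In particular, $\Delta q=\err{\eta^{3/2+\delta}}{\eta^{1/2+\delta}}$.

Finally, $\Delta V(\bar z)=-\eta^{5/2}Jv+\tO(\eta^{3+\delta})$ and $\Delta\omega=c\eta(\xi-\eta\omega)$. Inserting these into \eqref{eq:var2} shows that $\Delta\tilde u$ equals the right side of \eqref{eq:dv}. The change of $\Pi^\perp(\zeta)$ contributes $O(\|\Delta\zeta\|\,\|\tilde u_{t+1}\|)=O(\eta^{3/2+2\delta})$ to $\Delta v$. This proves \eqref{eq:dv}.
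\end{proof}

\begin{lemma}\label{lem:A3}
With probability tending to one, none of the bounds \eqref{eq:stop} fails at time $t^*$. Moreover,
\[
\eta^3\,\E\sum_{t<t^*}\varrho_t^2=\tO(1).
\]
\end{lemma}
\begin{proof}
The bound on $\bar z-\zeta$ cannot fail, by Lemma~\ref{lem:A2}. In the uses of Azuma's inequality below, we set the martingale increments to zero after $t^*$ and take a union bound over $t\le T_\eta$.

\emph{Bounds on $\omega$ and $e^i$.} Both sequences contract by the factor $1-\beta$. Their martingale increments are $O(\eta)$ and $O(\eta^2)$, respectively. They therefore have sub-Gaussian tails at the scales $1$ and $\eta$, which suffices.

\emph{Bound on $\hat z$.} Put $\check z=\hat z-\eta(I-\tilde W)^{-1}\hat w=\hat z+O(\eta^3)$. By \eqref{eq:cons},
\[
\check z_{t+1}=\big(I-\eta(I-W)\big)\check z_t-\eta(I-\tilde W)^{-1}\tilde W\Delta u_t+O(\eta^4).
\]
On vectors of mean zero, the first matrix has norm at most $1-(1-\nu)\eta$. By \eqref{eq:de}, $\Delta u$ is $O(\eta^{2+\delta})$ plus a martingale difference of size $O(\eta^2)$. So, with probability tending to one, $\|\hat z_t\|\le C\eta^{2+\delta}+\eta^{5/2}L_\eta$ for all $t\le t^*$.

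\emph{Bound on $v$.} Let $P(\zeta)\succ0$ solve $P(J+\Pi)+(J+\Pi)^TP=I$, and put $E_t=v_t^TP(\zeta_t)v_t$. By \eqref{eq:dv},
\[
\Delta E\le-\tfrac\eta2\|v\|^2+C\eta+\langle v,\varepsilon\rangle,
\]
where $\E_t\varepsilon=0$ and $\|\varepsilon\|\le C\eta^{1/2}$. For a small constant $\iota>0$, Hoeffding's lemma gives
\[
\E_te^{\iota E_{t+1}}\le e^{\iota E_t+\iota\eta(C-\|v\|^2/4)}\le e^{\iota E_t}+C\eta .
\]
Thus $\E e^{\iota E_{t^*}}\le\eta^{-C}$, and $\mathbb P(\|v_{t^*}\|>L_\eta)\le\eta^{-C}e^{-L_\eta^2/C}\to0$.

\emph{Bound on $q$.} By \eqref{eq:dq}, $\Delta q=-c\eta^2q+\eta A(\xi-\eta\omega)\Pi q+\err{\eta^2}{\eta}$. So $\Delta\omega$ and $\Delta q/\varrho$ are $\tO(\eta)$, while $\Delta\zeta=O(\eta^{2+\delta})$. We rescale $q$ by $\varrho$, using that $\Omega$ is homogeneous of degree $\ell$, and expand $\Omega$ to second order. Lemma~\ref{lem:A1}(c) and Young's inequality give
\[
\E_t\Delta\Omega=-\eta^2\|q\|^\ell+\tO\big(\eta^2\varrho^{\ell-1}+(\eta^{2+\delta}+\eta^\ell)\varrho^\ell\big)\le-\tfrac12\eta^2\|q\|^\ell+\tO(\eta^2).
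\]
Summing over $t<t^*$, we get
\[
\E\,\Omega_{t^*}+\tfrac12\eta^2\,\E\sum_{t<t^*}\|q_t\|^\ell=\tO(\eta^{-1}).
\]
This proves the moment bound. The lower bound on $\Omega$ also gives
\[
\mathbb P\big(\|q_{t^*}\|>\eta^{-1/2+\delta}\big)=\tO\big(\eta^{\ell(1/2-\delta)-1}\big)\to0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:A4}
For every $G\in\mathcal P$,
\[
\max_{n\le t^*}\Big|\eta^3\sum_{t<n}\big(G(\zeta_t,\omega_t,q_t,v_t)-\bar G(\zeta_t)\big)\Big|\to0\quad\text{in probability.}
\]
\end{lemma}
\begin{proof}
We split $G$ into its mean over $v\sim\mathcal N(0,c^2X)$ and the remainder, and treat the two parts separately.

\emph{Case 1: $G$ has mean zero in $v$ for all $(\zeta,\omega,q)$.} Let $G^\circ$ be the sum of the terms of $G$ that contain $v$, and put
\[
G'=\int_0^\infty G^\circ\big(\zeta,\omega,q,e^{-s(J+\Pi)}v\big)\,ds .
\]
Then $G'\in\mathcal P$ is affine in $q$, and
\[
-\partial_vG'[(J+\Pi)v]+\frac{c^2}2\sum_k\partial_v^2G'[N_k,N_k]=-G .
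\]
We expand $\Delta G'$ using Lemma~\ref{lem:A2}. The largest error terms are the products $\Delta q\,\Delta v$, $q\,\Delta\omega\,\Delta v$ and $q\,(\E_t\Delta v+\eta Jv)$, together with the error in $\E_t[\Delta v\,\Delta v^T]$. Each is $\tO(\eta^{1+\delta})$. Thus
\[
\E_t\Delta G'=-\eta G+\tO(\eta^{1+\delta}),\qquad \Delta G'=\tO(1),\qquad G'=\tO(\eta^{-1/2}).
\]
Multiply by $\eta^2$ and sum. This writes $\eta^3\sum_{t<n}G$ as a boundary term $\tO(\eta^{3/2})$, an error $\tO(\eta^\delta)$, and a martingale of variance $\tO(\eta)$. Doob's inequality finishes this case.

\emph{Case 2: $G$ does not depend on $v$.} Take $G'$ from Lemma~\ref{lem:A1}(b). By \eqref{eq:dq},
\[
\Delta q=-c\eta^2q+\eta A(\xi-\eta\omega)(\Pi q+v)+\err{\eta^{5/2}}{\eta^{3/2}} .
\]
A second-order expansion gives
\[
\E_t\Delta G'=\eta^2(\bar G-G+G'')+\tO(\eta^{2+\delta}\varrho^2),\qquad \Delta G'=\tO(\eta\varrho^2),
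\]
where $G''\in\mathcal P$ consists of terms linear in $v$ and of $\frac12\sum_k\mathrm{tr}\big(A_k(vv^T-c^2X)A_k^T\partial_q^2G'\big)$. Case 1 applies to $G''$.

Multiply by $\eta$ and sum. The boundary term is $\tO(\eta\varrho^2)=\tO(\eta^{2\delta})$. By Lemma~\ref{lem:A3}, the errors have total expected size $\tO(\eta^\delta)$. The martingale has variance
\[
\tO(\eta^4)\,\E\sum_{t<t^*}\varrho_t^4\le\tO(\eta^{3+2\delta})\,\E\sum_{t<t^*}\varrho_t^2=\tO(\eta^{2\delta}),
\]
and Doob's inequality applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
The coefficients are smooth by Lemma~\ref{lem:A1}(b), applied after averaging over $v$. Put $\Theta=\Gamma J^{-1}$, and define the corrected position
\[
Y_t=\zeta_t-\eta^{1/2}M(\zeta_t,\omega_t)\,q_t-\eta^{3/2}\Theta(\zeta_t,\omega_t)\,v_t .
\]
For $t\le t^*$ we have $Y_t-\zeta_t=\tO(\eta^\delta)$ and $z^i_t-\zeta_t=\tO(\eta)$.

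\emph{Step 1: the conditional mean.} By Taylor's formula and \eqref{eq:dz},
\[
\Delta M=c\eta\sum_k\xi_k\partial_kM+\tO(\eta^2),\qquad
\E_t\Delta M=\eta^2\cL M-\eta^{5/2}\partial_\zeta M[\Pi q]+\tO(\eta^3).
\]
The same expansions hold for $\Theta$. We use $\Delta(Mq)=(\Delta M)q+M\Delta q+\Delta M\,\Delta q$, together with \eqref{eq:dq} and $\|q\|\le\eta^{-1/2+\delta}$. This gives
\begin{align*}
\E_t\Delta(Mq)={}&\eta^2(\cL M-cM)q+\eta^2\Gamma\big(\Pi q+v+\eta^{1/2}\phi\big)-\eta^{5/2}\partial_\zeta M[\Pi q]\,q\\
&+\eta^{-1/2}\Upsilon\,\Delta\hat z+\tO(\eta^{5/2+\delta}).
\end{align*}
Here $\Upsilon$ is the tame matrix defined by $\Upsilon\Delta\hat z=\sum_k(c\,\partial_kM-\omega_kM)\Xi_k$, where $\Xi_k$ is the $k$-th column of $\Xi$. By Lemma~\ref{lem:A1}(a), the terms of order $\eta^2$ that are linear in $q$ add up to $-\eta^2\Pi q$. Similarly, \eqref{eq:dv} gives
\[
\E_t\Delta(\Theta v)=-\eta\,\Gamma v+\eta^{3/2}\Big(c^2\sum_k(\partial_k\Theta)N_k-c\,\Gamma a\Big)+\tO(\eta^{3/2+\delta}).
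\]
When we combine these with \eqref{eq:dz}, the terms $\eta^{5/2}\Pi q$ and $\eta^{5/2}\Gamma v$ cancel. What remains is
\begin{gather*}
\E_t\Delta Y=\eta^3G-\Upsilon\,\Delta\hat z+\tO(\eta^{3+\delta}),\\
G=\partial_\zeta M[\Pi q]\,q-\phi-\Gamma\phi+c\,\Gamma a-c^2\sum_k(\partial_k\Theta)N_k .
\end{gather*}
The components of $G$ belong to $\mathcal P$. Gaussian integration by parts gives $c^2\sum_k\E_\zeta[(\partial_k\Theta)N_k]=2c\,\E_\zeta[\Gamma a]$, so $\bar G=b$.

The network term disappears after summation by parts. Indeed, $\hat z=\tO(\eta^{2+\delta})$ and $\Delta\Upsilon=\tO(\eta)$, so
\[
\sum_{t<n}\Upsilon_t\Delta\hat z_t=\Upsilon_n\hat z_n-\sum_{t<n}(\Delta\Upsilon_t)\hat z_{t+1}=\tO(\eta^\delta).
\]
Lemma~\ref{lem:A4} now yields
\begin{align}\label{eq:mean}
\max_{n\le t^*}\Big\|\sum_{t<n}\big(\E_t\Delta Y_t-\eta^3b(\zeta_t)\big)\Big\|\to0\quad\text{in probability.}
\end{align}

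\emph{Step 2: the conditional covariance.} The same expansions give
\[
\Delta Y-\E_t\Delta Y=-\eta^{3/2}\sum_k\xi_k\sigma_k+\tO(\eta^2).
\]
Since $\sigma_k=\tO(\eta^{-1/2+\delta})$, we have $\Delta Y=\tO(\eta)$ and $\mathrm{Cov}_t(\Delta Y)=\eta^3\sum_k\sigma_k\sigma_k^T+\tO(\eta^{3+\delta})$. The entries of $\sigma_k\sigma_k^T$ belong to $\mathcal P$. By Lemma~\ref{lem:A4},
\begin{align}\label{eq:cov}
\max_{n\le t^*}\Big\|\sum_{t<n}\big(\mathrm{Cov}_t(\Delta Y_t)-\eta^3\Sigma(\zeta_t)\big)\Big\|\to0\quad\text{in probability.}
\end{align}

\emph{Step 3: passage to the limit.} We extend $b$ and $\Sigma$ from $\cM\cap\{\|\zeta\|\le R+1\}$ to smooth compactly supported functions on $\R^{d+p}$, with $\Sigma\succeq0$. Then $\Sigma^{1/2}$ is Lipschitz \cite[Theorem 5.2.3]{sv}, so the extended equation \eqref{eq:sde} has a unique solution $\zeta^R$.

We use the following criterion \cite[Theorem 7.4.1]{ek}. Let $Y^\eta$ be semimartingales with converging initial values, with compensators $\mathcal B^\eta$, and with predictable covariations $\mathcal C^\eta$ of their martingale parts. Suppose that the jumps of all three processes tend uniformly to zero. Suppose also that $\mathcal B^\eta-\int b(Y^\eta)\,d\tau$ and $\mathcal C^\eta-\int\Sigma(Y^\eta)\,d\tau$ tend to zero locally uniformly in probability. If $b$ and $\Sigma$ are continuous and their martingale problem is well posed, then $Y^\eta$ converges in law to its solution.

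Set $Y^\eta(\tau)=Y_{\lfloor\tau\eta^{-3}\rfloor}$ up to time $\eta^3t^*$. After that time, let $Y^\eta$ follow the extended equation with an independent Brownian motion. By \eqref{eq:mean}, \eqref{eq:cov} and $Y_t-\zeta_t=\tO(\eta^\delta)$, the criterion applies, and $Y^\eta\Rightarrow\zeta^R$.

By Lemma~\ref{lem:A3}, with probability tending to one, either $t^*=T_\eta$ or $\|\zeta_{t^*}\|\ge R$. So, up to time $\bar\tau$ and until it leaves the ball of radius $R-\frac12$, the process $Y^\eta$ is uniformly close to $\cM$ and to every agent's iterate. Since $\cM$ is closed, $\zeta^R$ stays in $\cM$ until it leaves the ball of radius $R-1$. By uniqueness, these stopped solutions are consistent as $R$ grows, and they define the solution on $\cM$ up to its explosion time. If there is no explosion, the probability of leaving that ball before time $\bar\tau$ tends to zero as $R\to\infty$. This proves the theorem.
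\end{proof}

\subsection{Evaluation of the Coefficients}
\begin{proof}[Proof of Corollary~\ref{cor:1}]
Assumption~\ref{ass:5} holds in both cases by Lemma~\ref{lem:2}(a).

(a) Here $S_k=0$ and $\Pi$ is constant. So $M=\Pi/c$, $\Gamma=-\Pi A(\omega)/c$ and $\Gamma\phi=0$. Formula \eqref{eq:coef} becomes $b=-\frac12\E_\zeta\,\Pi D^2V[a,a]$. The stated drift follows from $\Pi\Lambda=-\lambda\Pi$, $J^{-1}N_k=H^+\nabla h_k$ and $\E_\zeta[\omega\omega^T]=\frac c2I$. Also $\sigma_k=\Pi A_kv/c$, which gives $\Sigma=\Sigma_0$.

(b) Identify the tangent line with $\R$. Since $\cA(Mq)=-\Pi q$, It\^o's formula for $(Mq)^2$ under the stationary law gives $\Sigma=2\,\E_\zeta[M(\Pi q)^2]$. The Brownian motion $\Pi Z$ has variance $c^2\Sigma_0$ per unit time and is independent of $B$. Hence
\[
\Sigma=2c^2\Sigma_0\int_0^\infty\!\!\int_0^\infty\E\big[(\Pi U_{0,-s'})^2\,\Pi U_{s,0}\big]\,ds'\,ds .
\]
Put $u=e^{-cs'}$ and $w=e^{-cs}$. By \eqref{eq:comm}, the integrand is
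\[
u^{2+2\theta}w^{1+\theta}\,\E\exp\big(c^{-1}S(\omega_0+\omega_s-2\omega_{-s'})\big).
\]
The exponent is a centered Gaussian variable with variance $\theta(6+2w-4u-4uw)$. Changing variables gives $\Sigma=\Psi(\theta)\Sigma_0$.

By Laplace's principle, $\theta^{-1}\log\Psi(\theta)$ tends to the maximum of $2\log u+\log w+3+w-2u-2uw$ over $(0,1]^2$. The best $u$ is $1/(1+w)$. The resulting function $1+w+\log w-2\log(1+w)$ is increasing in $w$, so the maximum is $2-2\log2$.
\end{proof}

\end{document}
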